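\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{property}{Property}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the Dimension of the Set of Bad Labels in\\ Neural Networks with Quadratic Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Lee proved that a shallow network with quadratic activation, $k$ hidden nodes and $n$ samples has a benign landscape when $k(k+1)/2>n$, provided a random matrix term is added to the objective. We determine how rare the failures are when nothing is added. For arbitrary inputs and $k(k+3)/2>n$, the label vectors that admit a non-optimal second-order critical point form a set of codimension at least $\lfloor \frac12+\sqrt{k^2+3k-2n+1/4}\rfloor$. This is best possible up to an additive one, and exactly best possible for networks with pooling. As a consequence, width $k\ge\sqrt{2n+q^2}$ keeps the landscape benign under continuous label noise, even against an adversary who sees the noisy labels, rewrites $q$ of them and chooses the weight decay. We also show that for almost all labels the loss is a Morse--Bott function, so that at these widths gradient descent converges linearly to a global optimum.
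\end{abstract}

\section{Introduction}

The shallow network with quadratic activation is one of the few nonlinear models in which a moderate width provably helps optimization on arbitrary data. Two facts describe what is known about a network with $k$ hidden nodes, $n$ samples and input dimension $d>k$.
\begin{itemize}
\item \textbf{Randomized objectives are benign.} Du and Lee \cite[Theorem 3.2]{DL} add a term $\ip{C}{W^\top W}$ to the training loss, where $W$ is the weight matrix and $C$ is a small random $d\times d$ matrix. If $k(k+1)/2>n$, then almost surely every second-order critical point is a global minimum.
\item \textbf{Fixed objectives need not be.} In the closely related factorizations of semidefinite programs, specially built instances have spurious points at widths linear in $n$ \cite{BBJN,OSV}.
\end{itemize}
The first fact gives the same conclusion at every width above $\sqrt{2n}$, and it concerns a modified loss. The second does not say how special a bad instance must be. We ask what each additional hidden node buys for the unmodified loss.

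The network is
\[
f(x,W)=\sum_{j=1}^k\ip{w_j}{x}^2,
\]
where $w_j$ is the $j$-th row of $W\in\R^{k\times d}$. Its predictions on inputs $x_1,\dots,x_n$ are
\[
z_i(W)=\ip{A_i}{W^\top W},\qquad A_i=x_ix_i^\top .
\]
We call this the \emph{plain} network. In a \emph{pooled} network each input consists of several patches and $f$ is summed over them. Then $A_i$ can be any positive semidefinite matrix, and the plain network is the case of one patch. We study the loss with weight decay $\lambda\ge0$,
\begin{equation}\label{eq:loss}
L_y(W)=\sum_{i=1}^n\Big(\psi_i\big(z_i(W)\big)-y_iz_i(W)\Big)+\frac\lambda2\norm{W}_F^2,
\end{equation}
where each $\psi_i$ is convex and $C^2$, and $y\in\R^n$ is the label vector. The choice $\psi_i(z)=z^2/2$ gives the squared loss up to a constant, and $\psi_i(z)=\log(1+e^z)$ gives cross-entropy with soft labels. One can also let $\psi_i$ be any convex $C^2$ loss with its own fixed label and regard $y$ as a perturbation.

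\subsection{Main Contributions}

\paragraph{Over-parametrization Shrinks the Set of Bad Labels.}
Call $y$ \emph{bad} if $L_y$ has a non-optimal second-order critical point. For $k(k+3)/2>n$ define
\begin{equation}\label{eq:c}
c(n,k)=\min\Big\{c\in\mathbb N:\ \binom{c+1}{2}>\frac{k(k+3)}2-n\Big\}
=\Big\lfloor \tfrac12+\sqrt{k^2+3k-2n+\tfrac14}\Big\rfloor\ \ge 2 .
\end{equation}
We prove that, for every set of inputs, the bad labels have codimension at least $c(n,k)$. The landscape theorem of \cite{DL} already follows from the much weaker statement that the bad labels have measure zero. We also construct inputs that attain the bound: exactly for pooled networks, and within one for plain networks.

The codimension measures robustness. If the labels have a density, then almost surely at least $c(n,k)\approx\sqrt{k^2+3k-2n}$ of them must be rewritten before a spurious local minimum can appear. A measure-zero statement does not protect against even one rewritten label.

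\paragraph{Label Noise Gives Linear Convergence.}
For every set of inputs and almost every $y$, the critical points form smooth manifolds, and the Hessian is degenerate only along them. Each hidden node above the threshold adds a direction of negative curvature at every non-optimal critical point. It follows that gradient descent converges to an optimum at a linear rate.

The first of these contributions can be summarized as follows.
\begin{center}
\emph{With $n$ noisy labels, of which $q$ are corrupted, the critical width is about $\sqrt{2n+q^2}$,\\ until it reaches $\min\{d,n/2\}$, beyond which a plain network has no bad labels.}
\end{center}

\subsection{Organization}
Section~\ref{sec:pre} sets up notation. Section~\ref{sec:main} states the codimension bound, its sharpness and its consequences. Section~\ref{sec:gd} treats gradient descent. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:con} lists what remains open.

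\subsection{Related Works}

Soltanolkotabi, Javanmard and Lee \cite{SJL} showed that quadratic networks of width proportional to $d$ have benign landscapes. Du and Lee \cite{DL} proved this for $k\ge d$ and general convex losses, and obtained the $\sqrt{2n}$ theorem above. Bhojanapalli et al.\ \cite{BBJN} independently proved a version for the squared loss. These arguments show that a random cost makes every critical point rank deficient, as in \cite{BVB}. Cifuentes and Moitra \cite{CM} gave polynomial-time guarantees for randomly perturbed costs, and Cifuentes \cite{Cif} treated a fixed cost with generic symmetric matrices $A_i$. McRae and Zhang \cite{MZ} point out that the cost perturbation is artificial, and give sharp guarantees without it under restricted isometry. We make no assumption on the inputs.

The closest results concern the Burer--Monteiro factorization \cite{BM} of semidefinite programs with $n$ constraints. Boumal, Voroninski and Bandeira \cite{BVB} showed that a spurious point lies on a large face of the feasible set, and deduced that rank $k>n/2$ always suffices for Max-Cut. O'Carroll, Srinivas and Vijayaraghavan \cite{OSV} showed that this is tight. Waldspurger and Waters \cite{WW} identified $k(k+3)/2>n$ as the threshold for a generic cost. Thus the two ends of our range of widths come from these papers. Our contribution is the dimension of the bad set at every width between them, with the cost held fixed. The only comparable codimension bound we know is due to Blekherman, Sinn, Velasco and Zhang \cite[Theorem 1.5]{BSVZ}. For sums of squares on a smooth variety, and under an algebraic condition on the rank, they show that the interior values attained at spurious stationary points have codimension at least two.

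Our proofs use several known ideas. Reducing rank inside a face goes back to Barvinok and Pataki \cite{Bar,Pat}, and the size of that face at a spurious point is estimated in \cite{BVB}. Our examples extend the paired points of \cite{OSV} and the example of \cite{BBJN}. Combining semialgebraic dimension counts with Sard's theorem follows Drusvyatskiy, Ioffe and Lewis \cite{DIL}, and the link between the Morse--Bott property and linear rates is studied in \cite{RB}. The step that produces the codimension is Lemma~\ref{lem:family}, used together with Lemma~\ref{lem:reduce}.

\section{Preliminaries}\label{sec:pre}

We write $\Sym^k$ for the symmetric $k\times k$ matrices and $S^+$ for the pseudoinverse of $S$. The \emph{index} $\ind Q$ of a quadratic form or self-adjoint operator is its number of negative eigenvalues. The index does not increase if we compose the form with a linear map or add a positive semidefinite form. Dimension means Hausdorff dimension, and a negative upper bound on the dimension means that the set is empty.

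Put
\[
C=\tfrac\lambda2I,\qquad A(u)=\sum_iu_iA_i,\qquad S(v)=C+A(v).
\]
The differential of $z$ at $W$ is $JU=(2\ip{WA_i}{U})_{i\le n}$, and its adjoint is $J^*u=2WA(u)$. With $v_i=\psi_i'(z_i(W))-y_i$ and $D=\diag(\psi_i''(z_i(W)))$, we have
\begin{equation}\label{eq:derivs}
\nabla L_y(W)=2WS(v),\qquad \nabla^2L_y(W)\,U=2US(v)+J^*DJU .
\end{equation}

We call $W$ \emph{optimal} if no network of any width has smaller loss. The loss is a convex function of $M=W^\top W$ with gradient $S(v)$, and $\ip{S(v)}{M}=0$ at a critical point. Hence a critical point is optimal if and only if $S(v)\succeq0$. A \emph{second-order critical point} is a critical point with positive semidefinite Hessian. The two landscape properties studied in \cite{DL} are the following.

\begin{property}\label{p:1}
Every local minimum is a global minimum.
\end{property}
\begin{property}\label{p:2}
At every critical point that is not a local minimum, the Hessian has a negative eigenvalue.
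\end{property}

\begin{defn}
A loss is \emph{benign} if all its second-order critical points are optimal. The set of \emph{bad labels} is $\mathcal Y=\{y\in\R^n: L_y\text{ is not benign}\}$.
\end{defn}
A benign loss has Properties~\ref{p:1} and~\ref{p:2}.

We use the following standard facts on semialgebraic sets \cite{BCR,vdD}. A set defined by a first-order formula in polynomial inequalities is semialgebraic. Such a set is a finite disjoint union of $C^1$ manifolds, each semialgebraically diffeomorphic to an open cube, and its dimension is the largest dimension of these pieces. The pieces can be chosen to respect finitely many given semialgebraic subsets, and so that a given semialgebraic map is $C^1$ of constant rank on each. Finally, a semialgebraic surjection has a semialgebraic section.

\section{Over-parametrization Shrinks the Set of Bad Labels}\label{sec:main}

Our main theorem places no condition on the inputs.

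\begin{thm}\label{thm:main}
Let $A_1,\dots,A_n\succeq0$ be arbitrary, let $\lambda\ge0$, and let each $\psi_i$ be convex and $C^2$.
\begin{enumerate}
\item[(a)] If $k(k+3)/2>n$, then $\dim\mathcal Y\le n-c(n,k)$.
\item[(b)] If $k\ge d$, or if the network is plain and $k>n/2$, then $\mathcal Y$ is empty.
\end{enumerate}
\end{thm}

Part (b) is included to complete the picture. Its first case is \cite[Theorem 3.1]{DL}, and its second is the analogue of the Max-Cut bound in \cite{BVB}.

The proof of (a) works with any regularizer $\ip{C}{W^\top W}$, $C\in\Sym^d$, and this recovers the landscape statement of \cite[Theorem 3.2]{DL}. Indeed, replacing $y$ by $y+\xi$ is the same as replacing $C$ by $C-A(\xi)$. So for every $C$, the matrix $C-A(\xi)$ gives a benign loss for almost every $\xi$. By Fubini's theorem almost every $C$ gives a benign loss. The rank-deficiency argument of \cite{DL} cannot prove (a): for orthonormal inputs and the squared loss, minimizers of full rank $k\le n$ exist for an open set of labels.

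When $\lambda>0$, the proof of (a) also allows indefinite $A_i$. It then covers networks with $k$ positive and $k$ negative output weights, by taking $W=[W_+,W_-]$ and $A_i=\diag(x_ix_i^\top,-x_ix_i^\top)$.

The next theorem shows that the bound is attained, and by true local minima.

\begin{thm}\label{thm:sharp}
Consider the squared loss with $\lambda>0$ and $2\le k<d$. In each case below there are inputs for which the labels violating Property~\ref{p:1} contain a smooth manifold of dimension $n-b$.
\begin{enumerate}
\item[(a)] The network is pooled, $1\le b\le k$, and $k(k+3)/2-n<\binom{b+1}2$.
\item[(b)] The network is plain, $0\le b\le k$, and $k(k+3)/2-n\le\binom b2$.
\end{enumerate}
\end{thm}

In the setting of Theorem~\ref{thm:sharp}, the smallest codimension of $\mathcal Y$ over all inputs is therefore as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Width & Plain network & Pooled network\\
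\midrule
$k(k+3)/2\le n$ & $0$ & $0$\\
$k(k+3)/2>n$ and $k\le n/2$ & $c(n,k)$ or $c(n,k)+1$ & $c(n,k)$\\
$n/2<k<n$ & $\mathcal Y=\emptyset$ & $c(n,k)$\\
$k\ge n$ & $\mathcal Y=\emptyset$ & $\mathcal Y=\emptyset$\\
\bottomrule
\end{tabular}
\end{center}
The last row uses $c(n,k)>n$ for $k\ge n$. In the second row the plain value equals $c(n,k)$ whenever $k(k+3)/2-n$ is a triangular number. For example, it equals $k$ when $n=2k$.

We now express the codimension as robustness to corrupted labels.

\begin{cor}\label{cor:adv}
Fix arbitrary inputs, let $k(k+3)/2>n$, and let $y$ be random with a density on $\R^n$.
\begin{enumerate}
\item[(a)] If $k(k+3)\ge2n+q(q+1)$, then almost surely $L_{y'}$ is benign for every $y'$ that differs from $y$ in at most $q$ coordinates.
\item[(b)] If $k\ge\sqrt{2n+q^2}$, then almost surely this holds for all $\lambda\ge0$ simultaneously.
\end{enumerate}
\end{cor}

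The noise may be arbitrarily small, and the corruptions may be arbitrarily large and depend on $y$. For the converse, note that a manifold of dimension $n-b$ projects onto a set with interior in some $n-b$ coordinates. So in Theorem~\ref{thm:sharp} an adversary with $b$ labels succeeds on an open set of $y$. For $2\le k<\min\{d,n\}$ the condition in (a) is thus exact for pooled networks. For plain networks with $2\le k\le n/2$ and $k<d$, the conclusion can fail whenever $k(k+3)\le2n+q(q-1)$, as one sees by taking $b=\min\{q,k\}$. At most one width in this range satisfies neither condition.

The bound is not tied to the way labels enter \eqref{eq:loss}. It also applies to discrete labels, with the lengths of the inputs as the free parameters.

\begin{thm}\label{thm:other}
Fix arbitrary inputs and $\lambda\ge0$, and let $k(k+3)/2>n$. Each of the following sets has dimension at most $n-c(n,k)$.
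\begin{enumerate}
\item[(a)] The set of $y\in\R^n$ for which $\sum_i\phi(z_i(W)-y_i)+\frac\lambda2\norm W_F^2$ is not benign, where $\phi$ is $C^2$ and $\phi''>0$.
\item[(b)] The set of $t\in(0,\infty)^n$ for which $\sum_i\ell_i(f(\sqrt{t_i}\,x_i,W))+\frac\lambda2\norm W_F^2$ is not benign, where each $\ell_i$ is convex and real analytic on $\R$ with $\ell_i'(0)\ne0$.
\end{enumerate}
\end{thm}
Part (b) includes the logistic loss with any fixed labels in $\{\pm1\}$.

\section{Label Noise Gives Linear Convergence}\label{sec:gd}

Properties~\ref{p:1} and~\ref{p:2} do not imply a linear rate. For exactly realizable labels, over-parametrization can make gradient descent sublinear \cite{XDD}. We show that such labels are exceptional for every set of inputs.

\begin{thm}\label{thm:MB}
Let $A_i$, $\lambda$ and $\psi_i$ be as in Theorem~\ref{thm:main}, and let $k_0$ be the least positive integer with $k_0(k_0+3)/2>n$. For almost every $y$, every critical point $W$ of $L_y$ has the following properties.
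\begin{enumerate}
\item[(a)] Near $W$ the critical set is a smooth manifold whose tangent space at $W$ is $\ker\nabla^2L_y(W)$. For some $\gamma>0$ and all $W'$ near $W$,
\begin{equation}\label{eq:PL}
\norm{\nabla L_y(W')}_F^2\ge\gamma\,|L_y(W')-L_y(W)| .
\end{equation}
\item[(b)] If $k\ge k_0$ and $W$ is not optimal, then $\ind\nabla^2L_y(W)\ge k-k_0+1$.
\end{enumerate}
\end{thm}

Part (a), the Morse--Bott property, holds at every width.

\begin{cor}\label{cor:gd}
Let $k(k+3)/2>n$. For almost every $y$ such that $L_y$ has bounded sublevel sets, and for every bounded set $\Omega\subset\R^{k\times d}$, there is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0)$ and almost every $W_0\in\Omega$, the iterates $W_{t+1}=W_t-\eta\nabla L_y(W_t)$ converge to an optimal point $W_\infty$, and $\norm{W_t-W_\infty}_F=O(\rho^t)$ for some $\rho<1$.
\end{cor}

Sublevel sets are bounded, for instance, when $\lambda>0$ and the data term is bounded below. The rate is asymptotic: its constants depend on the data and on $W_0$.

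\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We first remove the loss function from the problem. For $1\le r\le k$, call $(W,v)\in\R^{k\times d}\times\R^n$ an \emph{$r$-trap} if $WS(v)=0$, $S(v)\not\succeq0$, and for some $\tau>0$ the form
\begin{equation}\label{eq:form}
U\longmapsto\ip{US(v)}{U}+\tau\norm{JU}^2
\end{equation}
has index at most $k-r$. When $2\tau\ge\norm D$, the form \eqref{eq:form} dominates half the Hessian \eqref{eq:derivs}. So, for any convex $C^2$ losses, a non-optimal critical point of Hessian index at most $k-r$, paired with its vector $v$ of loss derivatives, is an $r$-trap. In particular, a non-optimal second-order critical point gives a $k$-trap. The set
\[
\mathcal B_r=\{(z(W),v):(W,v)\text{ is an $r$-trap}\}\subset\R^{2n}
\]
is semialgebraic and does not depend on the losses.

\begin{prop}\label{prop:core}
If $1\le r\le k$ and $r(r+3)/2>n$, then $\dim\mathcal B_r\le n-c(n,r)$.
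\end{prop}

The plan is as follows. At a trap, a certain quadratic form on the space of multipliers has large index, which it cannot have at a Gram matrix of low rank. If the trap moves in a family of codimension $c$, then changing the Gram matrix with the predictions held fixed alters only a $c\times c$ block of this form. When $c$ is small we can lower the rank without lowering the index, a contradiction.

Fix $(W,v)$ with $WS=0$, where $S=S(v)$. Let $m=\ind S$ and let $P$ be the orthogonal projector onto $\ker S$, so that $WP=W$. Define the linear spaces
\begin{align*}
V&=\{U\in\R^{k\times d}:US=0\}, &
N&=\{u\in\R^n:WA(u)P=0\},\\
\Lambda&=\{(JU,u):US+WA(u)=0\}, &
F&=\{\Delta\in\Sym^k:\ip{\Delta}{WA_iW^\top}=0\text{ for all }i\}.
\end{align*}
For $\Delta\in\Sym^k$ define a symmetric bilinear form on $N$ by
\[
Q_\Delta(u,u')=\ip{\Delta}{WA(u)S^+A(u')W^\top}.
\]
It depends linearly on $\Delta$.

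\begin{lem}\label{lem:lin}
We have $J(V)=N^\perp$, and $WA(u)W^\top=0$ for all $u\in N$. The space $\Lambda$ has dimension $n$, and its projection to the second component is $N$.
\end{lem}
\begin{proof}
The space $V$ consists of the matrices $UP$. So $u\perp J(V)$ if and only if $\ip{WA(u)}{UP}=0$ for all $U$, that is, $u\in N$. The second claim follows from $W^\top=PW^\top$. The equation $US=-WA(u)$ has a solution exactly when $u\in N$. Hence $\Lambda$ projects onto $N$ with kernel $J(V)\times\{0\}$, and $\dim\Lambda=\dim N+\dim N^\perp=n$.
\end{proof}

\begin{lem}\label{lem:inertia}
(a) If $Z\in\Sym^k$ is positive semidefinite of rank $\rho$, then $\ind Q_Z\le\rho m$.

(b) If $(W,v)$ is an $r$-trap, then $\ind Q_I\ge rm$. In particular, $\dim N\ge r$.
\end{lem}
\begin{proof}
(a) Write $Z=R^\top R$ with $R\in\R^{\rho\times k}$. The form $X\mapsto\tr(XS^+X^\top)$ on $\R^{\rho\times d}$ has index $\rho m$, and $Q_Z$ is its composition with $u\mapsto RWA(u)$.

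(b) On $V^\perp=\{U:UP=0\}$ the operator $\mathsf S:U\mapsto US$ is invertible and has index $km$. Let $G:N\to V^\perp$ be the restriction of $J^*$. Then $G^*U$ is the orthogonal projection of $JU$ onto $N$. Since $J(V)=N^\perp$, there is a linear map $\kappa:V^\perp\to V$ with $J(U+\kappa U)=G^*U$. At $U+\kappa U$ the form \eqref{eq:form} equals $\ip{\mathsf SU}{U}+\tau\norm{G^*U}^2$. Hence $\ind(\mathsf S+\tau GG^*)\le k-r$.

Now compute the index of the operator
\[
\begin{pmatrix}\mathsf S&G\\ G^*&-\tau^{-1}I\end{pmatrix}\quad\text{on }V^\perp\oplus N
\]
from each of its two Schur complements. This gives
\[
km+\ind\big(-\tau^{-1}I-G^*\mathsf S^{-1}G\big)=\dim N+\ind(\mathsf S+\tau GG^*)\le\dim N+k-r .
\]
So at least $km-(k-r)$ eigenvalues of $G^*\mathsf S^{-1}G$ are at most $-\tau^{-1}$. The form of this operator is $4Q_I$. Finally, $km-(k-r)\ge rm\ge r$ because $m\ge1$.
\end{proof}

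\begin{lem}\label{lem:reduce}
Let $(W,v)$ be an $r$-trap with $r(r+3)/2>n$. Let $T\subseteq N$ be a subspace such that $Q_\Delta(u,u')=0$ for all $\Delta\in F$, $u\in T$ and $u'\in N$. Then $\dim(N/T)\ge c(n,r)$.
\end{lem}
\begin{proof}
Put $s=r(r+3)/2-n\ge1$ and $h=\dim(N/T)$. Suppose that $h<c(n,r)$, which means $\binom{h+1}2\le s$.

Among the matrices $Z\succeq0$ with $Z-I\in F$ and $Q_Z\preceq Q_I$, choose one of least rank $\rho$. The collection is nonempty, as it contains $I$. By Lemma~\ref{lem:inertia},
\[
\rho m\ge\ind Q_Z\ge\ind Q_I\ge rm,
\]
so $\rho\ge r$. Write $Z=R^\top R$ with $R\in\R^{\rho\times k}$, and let $\mathcal E=\{E\in\Sym^\rho:R^\top ER\in F\}$. This is the kernel of the map $E\mapsto(\ip{R^\top ER}{WA_iW^\top})_{i\le n}$, whose values lie in $N^\perp$ by Lemma~\ref{lem:lin}. Since $\dim N\ge r$,
\[
\dim\mathcal E\ge\binom{r+1}2-(n-r)=s .
\]

By hypothesis, $E\mapsto Q_{R^\top ER}$ maps $\mathcal E$ linearly into the symmetric forms on $N/T$, a space of dimension $\binom{h+1}2\le\dim\mathcal E$. So this map either has a nonzero kernel or is a bijection between nonzero spaces. In both cases some nonzero $E\in\mathcal E$ satisfies $Q_{R^\top ER}\preceq0$.

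We may assume that $E$ has a negative eigenvalue. Indeed, if $E\succeq0$, then
\[
\norm{E^{1/2}RWA_i^{1/2}}_F^2=\ip{R^\top ER}{WA_iW^\top}=0,
\]
so $ERWA_i=0$ for every $i$. Then $Q_{R^\top ER}=0$, and we can replace $E$ by $-E$.\footnote{This is the only use of $A_i\succeq0$. If the $A_i$ are indefinite and $C\succ0$, then $WS=0$ gives $\ip{R^\top ER}{WCW^\top}=0$, so $ERW=0$ and the same conclusion holds.}

Choose $\theta>0$ so that $I+\theta E$ is positive semidefinite and singular. Then $Z'=R^\top(I+\theta E)R$ satisfies $Z'\succeq0$, $Z'-I\in F$ and $Q_{Z'}\preceq Q_Z\preceq Q_I$. Its rank is below $\rho$, a contradiction.
\end{proof}

The next lemma supplies the subspace $T$.

\begin{lem}\label{lem:family}
Let $(W(t),v(t))$ be a $C^1$ curve with $W(t)S(v(t))=0$, passing through $(W,v)$ at $t=0$ with velocity $(\dot W,\dot v)$. Then $(J\dot W,\dot v)\in\Lambda$. If the rank of $S(v(t))$ and the dimension of the associated space $N(t)$ are constant, then also
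\[
Q_\Delta(\dot v,u)=0\qquad\text{for all }\Delta\in F\text{ and }u\in N .
\]
\end{lem}
\begin{proof}
Differentiating $WS=0$ gives $\dot WS+WA(\dot v)=0$. This is the first claim, and it implies $\dot v\in N$.

Under the constancy assumptions $P(t)$ is $C^1$, and $N(t)$ is the kernel of a $C^1$ family of linear maps of constant rank. So each $u\in N$ extends to a $C^1$ curve $u(t)\in N(t)$. By Lemma~\ref{lem:lin}, $W(t)A(u(t))W(t)^\top=0$ for all $t$. Differentiate at $t=0$ and take the inner product with $\Delta\in F$. The term $\ip{\Delta}{WA(\dot u)W^\top}$ vanishes by the definition of $F$, and the other two terms are equal. Thus $\ip{\Delta}{\dot WA(u)W^\top}=0$. Since $PA(u)W^\top=0$,
\[
\dot WA(u)W^\top=\dot WSS^+A(u)W^\top=-WA(\dot v)S^+A(u)W^\top .
\]
Hence $Q_\Delta(\dot v,u)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Assume that $\mathcal B_r$ is nonempty, and let $e$ be its dimension. Take a piece of $\mathcal B_r$ of dimension $e$ and choose an $r$-trap above each of its points semialgebraically. After shrinking the piece, we obtain a $C^1$ family of $r$-traps $(W(\omega),v(\omega))$, indexed by a nonempty open subset of $\R^e$, such that $\omega\mapsto(z(W(\omega)),v(\omega))$ is an immersion. Restrict to the open set where $S(v(\omega))$ has maximal rank. Restrict further to the open set where $u\mapsto W(\omega)A(u)P(\omega)$ has maximal rank. Now the rank of $S$ and the dimension of $N$ are constant.

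Fix a member of the family. Let $\mathcal T$ be the space of velocities $(J\dot W,\dot v)$ there, and let $T$ be its projection to the second component. Then $\dim\mathcal T=e$. By Lemma~\ref{lem:family}, $\mathcal T\subseteq\Lambda$ and $T$ satisfies the hypothesis of Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:lin}, $\Lambda/\mathcal T$ has dimension $n-e$ and maps onto $N/T$. Therefore
\[
n-e\ge\dim(N/T)\ge c(n,r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Define the $C^1$ map $\Psi(z,v)=(\psi_i'(z_i)-v_i)_{i\le n}$. Every bad label lies in $\Psi(\mathcal B_k)$. A $C^1$ map does not increase Hausdorff dimension, so Proposition~\ref{prop:core} gives the bound.

(b) Let $(W,v)$ be a $k$-trap and choose $p$ with $p^\top Sp<0$. No nonzero $a\in\R^k$ satisfies $a^\top WA_i=0$ for all $i$, for otherwise $U=ap^\top$ would have $JU=0$ and make \eqref{eq:form} negative. In particular $W$ has rank $k$. Since $WS=0$ and $S\ne0$, this forces $k<d$.

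For a plain network it also shows that the vectors $Wx_i$ span $\R^k$. So the map $u\mapsto\sum_iu_i(Wx_i)(Wx_i)^\top$ has rank at least $k$. Its kernel contains $N$, and $\dim N\ge k$ by Lemma~\ref{lem:inertia}. Hence $n\ge2k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
\emph{The inputs.} Work in $\R^{k+1}$ with basis $e_0,\dots,e_k$. Among the symmetric matrices supported on rows and columns $1,\dots,b$, let $F_0$ consist of those with zero trace in case (a), and of those with zero diagonal in case (b). Define $B\in\Sym^{k+1}$ by
\[
B_{00}=1,\qquad B_{0j}=0,\qquad B_{jj}=-1,\qquad B_{jl}=1\qquad(1\le j,l\le k,\ j\ne l).
\]
The space $\mathcal L=(F_0+\R B)^\perp\subset\Sym^{k+1}$ has dimension $n_0=k(k+3)/2-\dim F_0$, and the hypothesis says that $n\ge n_0$. It suffices to treat $n=n_0$ and $d=k+1$. Further samples can be given input zero and arbitrary labels. Further input coordinates can be set to zero, so that the corresponding columns of $W$ enter only through the weight decay.

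We take $A_1,\dots,A_n$ to be a basis of $\mathcal L$. In case (a), $\mathcal L$ contains $\diag(k,1,\dots,1)\succ0$, so it has a basis of positive definite matrices. In case (b), take the inputs
\[
e_j\pm e_0\quad(1\le j\le k),\qquad e_j+e_l\quad(1\le j<l\le k,\ l>b).
\]
There are $2k+\binom k2-\binom b2=n_0$ of them, and their outer products lie in $\mathcal L$. The outer products are independent. In a vanishing linear combination, the entries $(j,l)$ show that the coefficients of the second family are zero, and then the entries $(j,j)$ and $(0,j)$ do the same for the first family. In both cases, two matrices in $\Sym^{k+1}$ give the same predictions exactly when they differ by an element of $F_0+\R B$.

\emph{A family of critical points.} Let $\beta=\lambda(k-1)/2>0$ and
\[
\mathcal G=\{(W,p):\ p_1=\dots=p_b=0,\quad p^\top Bp=\beta,\quad Wp=0,\quad \operatorname{rank}W=k\}.
\]
This is a smooth manifold of dimension $(k-b)+k^2$. Its projection to $W$ is an immersion: if $\dot W=0$ then $\dot p$ is a multiple of $p$, and $p^\top B\dot p=0$ forces $\dot p=0$.

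For $(W,p)\in\mathcal G$, the matrix $-pp^\top-\frac\lambda2I$ is orthogonal to $F_0$. It is also orthogonal to $B$, because $\tr B=1-k$. So there is a unique $v(p)$, smooth in $p$, with $S(v(p))=-pp^\top$. Set
\[
y(W,p)=z(W)-v(p).
\]
By \eqref{eq:derivs}, $W$ is a critical point of $L_{y(W,p)}$.

\emph{These points are not global minima at width $k$.} For small $\varepsilon>0$, the positive definite matrix $M=W^\top W+\varepsilon pp^\top$ has smaller loss than $W^\top W$, since $\ip{S}{pp^\top}<0$. For $\theta>0$, the matrix $M+\theta B$ has the same predictions as $M$ and a smaller trace. For some $\theta>0$ it is positive semidefinite and singular, and so it is realized by a network of width $k$.

\emph{Some of them are local minima.} Given $(W,p)\in\mathcal G$, let
\[
\mathcal M=\{W':\ W'p=0,\quad W'^\top W'-W^\top W\in F_0\}.
\]
The map $W'\mapsto W'^\top W'$ from $\{W':W'p=0\}$ to $\{M\in\Sym^{k+1}:Mp=0\}$ is a submersion at $W$, and the target contains $F_0$. So near $W$ the set $\mathcal M$ is a manifold of dimension $\mu=\binom k2+\dim F_0$. Its points are all critical for $L_{y(W,p)}$ and have the same loss. In particular, the Hessian at $W$ has a kernel of dimension at least $\mu$.

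Consider the point $W^0=\alpha[\,0,\ I_k\,]$, $p^0=\sqrt\beta\,e_0$, with $\alpha>0$. For $U=[\,a,\ U'\,]$ the Hessian form there is $-2\beta\norm a^2+\norm{JU}^2$, where
\[
(JU)_i=\alpha\Big\langle A_i,\begin{pmatrix}0&a^\top\\ a&U'+U'^\top\end{pmatrix}\Big\rangle .
\]
Thus $JU=0$ exactly when the displayed matrix lies in $F_0+\R B$. Its $(0,0)$ entry is zero, so this happens exactly when it lies in $F_0$. Hence $\ker J$ has dimension $\mu$, and $a=0$ on $\ker J$. It follows that $\norm a\le K\norm{JU}/\alpha$ for a constant $K$ independent of $\alpha$. Fix $\alpha$ large. Then the Hessian is positive semidefinite with a kernel of dimension exactly $\mu$.

By continuity, for all $(W,p)\in\mathcal G$ near $(W^0,p^0)$ the Hessian has $k(k+1)-\mu$ positive eigenvalues. It vanishes on the tangent space of $\mathcal M$, so it is positive definite on the normal space. Taylor expansion from the nearest point of $\mathcal M$ shows that $W$ is a local minimum of $L_{y(W,p)}$.

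\emph{The dimension of the labels.} Differentiating $\nabla L_{y(W,p)}(W)=0$ along $\mathcal G$ gives $\nabla^2L_y(W)\dot W=J^*\dot y$. So $\dot y=0$ puts $\dot W$ in the kernel of the Hessian. At $(W^0,p^0)$ the differential of $y$ therefore has rank at least
\[
k-b+k^2-\mu=n-b .
\]
The image of any neighborhood of this point contains a manifold of dimension $n-b$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:adv} and Theorem~\ref{thm:other}}

Write $c=c(n,k)$.

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
(a) By \eqref{eq:c}, the hypothesis says that $q<c$. If $q\ge n$, then $\mathcal Y$ is empty. Otherwise, deleting any $q$ coordinates maps $\mathcal Y$ to a set of dimension at most $n-c<n-q$, which is null in $\R^{n-q}$. Almost surely the corresponding projection of $y$ avoids this set, for each of the finitely many choices of coordinates.

(b) For $\lambda>0$ we have $\frac\lambda2I+A(\lambda v)=\lambda(\frac12I+A(v))$. Since $\tau$ is arbitrary in \eqref{eq:form}, $(W,\lambda v)$ is a trap for weight decay $\lambda$ exactly when $(W,v)$ is one for weight decay $1$. Take $\mathcal B_k$ at weight decay $1$. The labels that are bad for some $\lambda>0$ lie in the image of $\mathcal B_k\times(0,\infty)$ under $(z,v,\lambda)\mapsto\Psi(z,\lambda v)$. Together with the bad labels for $\lambda=0$, they form a set of dimension at most $n-c+1$.

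If $k\ge\sqrt{2n+q^2}$, then $k\ge q+1$, and so $k(k+3)\ge2n+(q+1)(q+2)$. Hence $q<c-1$, and the argument of (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
(a) If the loss is not benign, there is $(z,v)\in\mathcal B_k$ with $v_i=\phi'(z_i-y_i)$. Then $y_i=z_i-(\phi')^{-1}(v_i)$ is a $C^1$ function of $(z,v)$, and Proposition~\ref{prop:core} applies.

(b) Rescaling $x_i$ is the same as keeping $x_i$ and using the loss $z\mapsto\ell_i(t_iz)$. So if the loss is not benign, some $(z,v)\in\mathcal B_k$ satisfies
\[
g_i(t_i,z_i,v_i):=t_i\ell_i'(t_iz_i)-v_i=0\qquad(1\le i\le n).
\]
The function $g_i(\cdot,z_i,v_i)$ is analytic, and it is not constant because its derivative at $0$ is $\ell_i'(0)\neq0$. Hence $t_i$ is a simple zero of $\partial_t^jg_i(\cdot,z_i,v_i)$ for some $j\ge0$. By the implicit function theorem, all such simple zeros lie on countably many graphs of $C^1$ functions of $(z_i,v_i)$. So the vectors $t$ in question lie in countably many $C^1$ images of subsets of $\mathcal B_k$.
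\end{proof}

\subsection{Proof of Theorem~\ref{thm:MB} and Corollary~\ref{cor:gd}}

\begin{proof}[Proof of Theorem~\ref{thm:MB}]
If (b) fails, then $y\in\Psi(\mathcal B_{k_0})$, which is a null set by Proposition~\ref{prop:core}.

For (a), partition $\{(W,v):WS(v)=0\}$ into finitely many $C^1$ manifolds on each of which both the matrix $S(v)$ and the map $\pi(W,v)=(z(W),v)$ have constant rank. By Lemma~\ref{lem:family}, $d\pi$ maps each tangent space into the corresponding $\Lambda$, so its rank is at most $n$. By the constant rank theorem, each piece is covered by countably many open sets that $\pi$ maps submersively onto $C^1$ manifolds of dimension at most $n$. Sard's theorem holds for $C^1$ maps from such manifolds to $\R^n$. So almost every $y$ is a regular value of $\Psi$ on all of them. Fix such a $y$.

Let $W$ be a critical point of $L_y$, with $v$ as in \eqref{eq:derivs}, so that $\Psi(\pi(W,v))=y$. Let $\mathcal T\subseteq\Lambda$ be the image under $d\pi$ of the tangent space of the piece containing $(W,v)$. By regularity, $d\Psi(\dot z,\dot v)=D\dot z-\dot v$ maps $\mathcal T$ onto $\R^n$. Since $\dim\Lambda=n$, we conclude that
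\begin{equation}\label{eq:regular}
\mathcal T=\Lambda\quad\text{and}\quad d\Psi\text{ is injective on }\Lambda .
\end{equation}

The projector $P$ is $C^1$ on the piece, and differentiating $SP=0$ gives $PA(\dot v)P=0$. By \eqref{eq:regular}, every $u\in N$ occurs as some $\dot v$. Hence
\[
\ip{u}{z(U)}=\tr\big(UPA(u)PU^\top\big)=0\qquad(u\in N,\ U\in V).
\]
So $z$ maps $V$ into $N^\perp$, and by Lemma~\ref{lem:lin} this map is a submersion at $W\in V$. Near $W$, the set $\mathcal M=\{U\in V:z(U)=z(W)\}$ is therefore a smooth manifold, with tangent space $V\cap\ker J$ at $W$. Its points share the vector $v$, so they are critical, and $L_y$ is locally constant on $\mathcal M$.

Suppose $\nabla^2L_y(W)U=0$. By \eqref{eq:derivs}, $US+WA(DJU)=0$, so $(JU,DJU)$ lies in $\Lambda$ and in the kernel of $d\Psi$. By \eqref{eq:regular}, $JU=0$, and then $US=0$. Thus the kernel of the Hessian is exactly the tangent space of $\mathcal M$.

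Let $W'$ be near $W$, at distance $\delta$ from $\mathcal M$. Taylor expansion from the nearest point of $\mathcal M$ gives $\norm{\nabla L_y(W')}_F\ge\gamma_1\delta$ and $|L_y(W')-L_y(W)|\le\gamma_2\delta^2$, for constants $\gamma_1,\gamma_2>0$. So there are no other critical points near $W$, and \eqref{eq:PL} holds.
\end{proof}

We use the following theorem of Lee et al.\ \cite{LPP}. Let $g$ be a $C^1$ map from an open subset of a Euclidean space to itself, with everywhere invertible differential. Consider the fixed points at which the differential has an eigenvalue of modulus greater than one. The set of points whose orbits converge to such a fixed point has measure zero.

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Take $y$ as in Theorem~\ref{thm:MB}. Let $\mathcal X\supseteq\Omega$ be a strict sublevel set of $L_y$, and take a ball containing all points within distance one of $\mathcal X$. Choose $\eta_0$ so that $\eta_0\norm{\nabla L_y}_F<1$ and $\eta_0\norm{\nabla^2L_y}<1$ on this ball. For $\eta<\eta_0$ and $W_t\in\mathcal X$,
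\begin{equation}\label{eq:descent}
L_y(W_{t+1})\le L_y(W_t)-\frac\eta2\norm{\nabla L_y(W_t)}_F^2 .
\end{equation}
So the gradient step maps $\mathcal X$ into itself, and its differential is invertible there.

The iterates have an accumulation point $W_\infty$, which is critical by \eqref{eq:descent}. The gap $\epsilon_t=L_y(W_t)-L_y(W_\infty)$ decreases to zero, and \eqref{eq:descent} gives $\norm{W_{t+1}-W_t}_F\le\sqrt{2\eta\epsilon_t}$. While $W_t$ is in the neighborhood of $W_\infty$ where \eqref{eq:PL} holds, we also have $\epsilon_{t+1}\le(1-\eta\gamma/2)\epsilon_t$, and we may take $\gamma<2/\eta$. The step lengths are then bounded by a geometric series. Hence, once an iterate is close enough to $W_\infty$, the sequence stays in this neighborhood and converges to $W_\infty$ linearly.

By the quoted theorem, for almost every $W_0$ the Hessian at $W_\infty$ has no negative eigenvalue. By Theorem~\ref{thm:MB}(b), $W_\infty$ is then optimal.
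\end{proof}

\section{Conclusion and Future Works}\label{sec:con}

Widening a quadratic network continues to help after the width passes $\sqrt{2n}$. For arbitrary inputs and the unmodified objective, the bad labels have codimension at least $c(n,k)\approx\sqrt{k^2+3k-2n}$, and for plain networks they disappear once $k>n/2$.

Two questions remain. For plain networks our bounds can differ by one, and we do not know which is correct when they do. Also, our results concern exact critical points and asymptotic rates. We have not shown that label noise alone gives a polynomial bound on the number of iterations, as a random cost does in \cite{CM}.

\end{document}
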